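\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lreg}{\lambda_{\mathrm{reg}}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Projection Approach to the Uncertainty Ratio in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Luo and Bayati, a computable bound on
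how much more uncertain the optimal action of a linear bandit can be than the
action played by Thompson sampling or Greedy. Their proof constructs a
hypersurface inside the confidence ellipsoid, locates it between the roots of a
quadratic, and solves two linear programs through their KKT conditions. We give
a proof that consists of one orthogonal projection and one scalar identity. The
printed statement omits a square root on the smallest eigenvalue of the design
matrix. We prove the theorem with this root restored and no added hypothesis.
We also show that the change cannot be avoided: the printed bound fails on an
explicit run of Greedy, and the coefficient of the restored term is the best
possible. The $\tilde{\mathcal O}(d\sqrt T)$ regret guarantee of the
course-corrected algorithms is preserved.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks a vector in $\RR^d$
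and observes a noisy version of its inner product with an unknown parameter
$\theta^\star$. The optimistic algorithm OFUL \citep{abbasi2011} has regret
$\tilde{\mathcal O}(d\sqrt T)$ over $T$ rounds, because its loss in each round
is controlled by the uncertainty of the action it plays. For linear Thompson
sampling (LinTS) and Greedy, the same calculation also involves the uncertainty
of the optimal action, which the learner may never play.

\citet{luo2025} call the quotient of these two uncertainties the
\emph{uncertainty ratio}. Their main result, Theorem~2 of their paper, bounds
it on the unit sphere by a quantity that the learner can compute. Switching to
OFUL whenever this quantity is large gives ``course-corrected'' versions of
LinTS and Greedy with regret $\tilde{\mathcal O}(d\sqrt T)$.

Their proof has three parts. With $V$ denoting the design matrix, the first
bounds the $V$-norm of a plausible action from above using a discriminant. The
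second bounds it from below. This part introduces an auxiliary hypersurface and
shows that every ray through the confidence ellipsoid meets it, by separating
tangent from secant rays, estimating both roots of a quadratic, and applying
the intermediate value theorem. The third passes from $V$-norms to
$V^{-1}$-norms by two linear programs, their KKT conditions, and an
optimization over pairs of eigenvalues. Two questions arise. Is this machinery
needed? Which constants does the geometry actually support? Our
\emph{contributions} answer both.

\medskip
\noindent 1. We replace the first two parts by one application of Pythagoras'
theorem. Project the center of the ellipsoid onto the line spanned by the
action. The length of the projection can be written in two ways, and these give
the two bounds.

\smallskip
\noindent 2. We replace the third part by a classical identity for the
difference between $1/y$ and its chords. The resulting proof
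(Appendices~\ref{app:main} and~\ref{app:lemmas}) uses only elementary linear
algebra.

\smallskip
\noindent 3. We show that the term $\beta/\lambda_d(V)$ in the printed theorem
must read $\beta/\sqrt{\lambda_d(V)}$, and that no smaller multiple of the
latter is valid.

\subsection{Other Related Literature}

Two lines of research bear on this paper: frequentist analyses of randomized
exploration, and inequalities between quadratic forms.

In the first, \citet{agrawal2013} and \citet{abeille2017} analyze LinTS with an
inflated posterior. The latter also suggest comparing the uncertainties of the
played and optimal actions, an idea that \citet{luo2025} carry out. More
recently, \citet{abeille2025} obtain near-optimal regret without inflation on
smooth, strongly convex action sets, and \citet{guclu2026} analyze variants of
LinTS and UCB on the sphere through the growth of the design matrix. These two
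works study how information accumulates over time. The theorem considered here
is instead a deterministic statement about a single round, and it also covers
Greedy. We know of no earlier proof of it other than that of \citet{luo2025}.
The form of the bound, the route through the $V$-norm, and the use of
Cauchy--Schwarz for its upper estimate are theirs.

In the second, bounding $1/y$ by its chord across the spectrum is a standard
way to prove Kantorovich's inequality \citep{nakamura1960,rennie1963}. The
nonnegativity of $(y-u)(y-v)$ on the spectrum, when no eigenvalue lies between
$u$ and $v$, underlies the eigenvalue estimates of \citet{temple1928} and
\citet{kato1949}. Lemma~\ref{lem:chord} combines these two devices, and we
claim no novelty for it.

\section{Setup and Preliminaries}

\paragraph{Notations.}
Write $\|x\|$ for the Euclidean norm, $\cS_{d-1}$ for the unit sphere of
$\RR^d$, and $[n]=\{1,\dots,n\}$. A symmetric positive definite matrix $V$
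defines the inner product $x^\top Vy$ and the norm
$\|x\|_V=(x^\top Vx)^{1/2}$. Its eigenvalues are
$\lambda_1(V)\ge\dots\ge\lambda_d(V)$, and we put
$\lambda_{d+1}(V)=\lambda_d(V)$. For $u,v>0$, let
\[
\ell_{u,v}(y)=\frac1u+\frac1v-\frac{y}{uv}.
\]
This affine function is decreasing, and it agrees with $1/y$ at $u$ and $v$.

\paragraph{Problem formulation and assumptions.}
In round $t\in[T]$ the learner plays $x_t\in\cS_{d-1}$ and observes
$r_t=\ip{x_t}{\theta^\star}+\varepsilon_t$. Let $x^\star$ maximize
$\ip{x}{\theta^\star}$ over $\cS_{d-1}$. The regret is
$\mathcal R(T)=\sum_{t=1}^T\ip{x^\star-x_t}{\theta^\star}$.

\begin{assumption}[Bounded parameter and subgaussian noise]\label{ass}
For known constants $S>0$ and $R\ge0$, we have $\|\theta^\star\|\le S$, and
each $\varepsilon_t$ is $R$-subgaussian given $x_t$ and the past.
\end{assumption}

\subsection{Confidence Ellipsoids and Pivots}

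Fix $\lreg>0$ and $\delta\in(0,1)$. The design matrix, the ridge estimate and
the confidence radius at the start of round $t$ are
\begin{gather*}
V_t=\lreg I+\sum_{s<t}x_sx_s^\top,\qquad
\hth_t=V_t^{-1}\sum_{s<t}x_sr_s,\\
\beta_t=R\sqrt{d\log(1+t/\lreg)+2\log(2T/\delta)}+\sqrt{\lreg}\,S.
\end{gather*}
For $b\ge0$, let $\cE_t(b)=\{\theta:\|\theta-\hth_t\|_{V_t}\le b\}$.

The learner has an inflation parameter $\iota_t\ge0$, draws a \emph{pivot}
$\tth_t\in\RR^d$, and plays a maximizer $x_t$ of $\ip{x}{\tth_t}$ over
$\cS_{d-1}$. LinTS obtains $\tth_t$ by perturbing $\hth_t$ at random, while
Greedy has $\tth_t=\hth_t$ and $\iota_t=0$. In the terminology of
\citet{luo2025}, these are the POFUL algorithms with $\tau_t=0$, the class for
which their Theorem~2 is stated. We write $\gamma_t=\iota_t\beta_t$, so that
$\beta_t$ and $\gamma_t$ are their $\beta^{RLS}$ and $\beta^{PVT}$.

\begin{definition}
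The \emph{uncertainty ratio} is
$\alpha_t=\|x^\star\|_{V_t^{-1}}/\|x_t\|_{V_t^{-1}}$. We denote by $\cA_t$ the
event that $\theta^\star\in\cE_s(\beta_s)$ and $\tth_s\in\cE_s(\gamma_s)$ for
every $s\le t$.
\end{definition}

The following standard facts are used only for the regret bound of
Section~\ref{sec:regret}.

\begin{proposition}[Theorem 2 and Lemma 11 in \citealp{abbasi2011}]
\label{prop:standard}
Under Assumption~\ref{ass}, with probability at least $1-\delta/2$, we have
$\theta^\star\in\cE_t(\beta_t)$ for all $t\in[T]$. If $\lreg\ge1$, every
sequence of unit actions satisfies
$\sum_{t=1}^T\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T/\lreg)$.
\end{proposition}

\section{A Projection Approach}

\subsection{The bound on the uncertainty ratio}

On the sphere, an action that is optimal for some parameter in an ellipsoid
spans a line that meets the ellipsoid. The point of this line nearest to the
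center, in the ellipsoid's own norm, must then lie in the ellipsoid too. This
point is the only one we need to examine. It leads to the main theorem, which
is proved in Appendix~\ref{app:main}.

\begin{theorem}[Theorem 2 in \citealp{luo2025}, corrected]\label{thm:main}
For each round $t$, abbreviate $\lambda_i=\lambda_i(V_t)$ and set
\[
m_t=\frac{\|\hth_t\|_{V_t}^2-\beta_t^2}
{\bigl(\|\hth_t\|+\beta_t/\sqrt{\lambda_d}\bigr)^2},
\qquad
M_t=\min\Biggl\{\lambda_1,\
\frac{\|V_t\hth_t\|^2}{\|\hth_t\|_{V_t}^2-\gamma_t^2}\Biggr\},
\]
where $M_t=\lambda_1$ if $\|\hth_t\|_{V_t}\le\gamma_t$. Choose $k\in[d]$ with
$\lambda_{k+1}\le M_t\le\lambda_k$, and set
\[
\Phi_t=\begin{cases}
\ell_{\lambda_1,\lambda_d}(m_t)^{1/2},&\|\hth_t\|_{V_t}\ge\beta_t,\\
\lambda_d^{-1/2},&\text{otherwise},
\end{cases}
\qquad
\Psi_t=\begin{cases}
\ell_{\lambda_k,\lambda_{k+1}}(M_t)^{1/2},&\|\hth_t\|_{V_t}\ge\gamma_t,\\
\lambda_1^{-1/2},&\text{otherwise}.
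\end{cases}
\]
For every $t\in[T]$, on the event $\cA_t$, we have
$\alpha_s\le\hat\alpha_s:=\Phi_s/\Psi_s$ for all $s\le t$.
\end{theorem}

\begin{remark}
Two differences from the printed statement serve only to make $k$ well defined.
We order the inequalities for $k$ to match the decreasing order of the
eigenvalues. We also cap $M_t$ at $\lambda_1$, which changes nothing when the
uncapped value admits an index $k$. The one substantive difference is that the
printed $m_t$ has $\beta_t/\lambda_d$ where ours has
$\beta_t/\sqrt{\lambda_d}$.
\end{remark}

\subsection{Necessity of the square root}

The printed term comes from Lemma~2 of \citet{luo2025}, whose proof bounds the
Euclidean radius of $\cE_t(\beta_t)$ by $\beta_t/\lambda_d$. That radius equals
$\beta_t/\sqrt{\lambda_d}$. When $\lambda_d\le1$, our $\Phi_t$ is at most the
printed one, so Theorem~\ref{thm:main} implies the printed bound. When
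$\lambda_d>1$, the printed bound can fail, as the next result shows. It is
proved in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix $\lreg>0$, $\delta\in(0,1)$ and $\kappa\in[0,1)$. Define $m_t^{(\kappa)}$
and $\hat\alpha_t^{(\kappa)}$ as in Theorem~\ref{thm:main}, with
$\kappa\beta_t/\sqrt{\lambda_d}$ in place of $\beta_t/\sqrt{\lambda_d}$. There
exist a horizon $T$ and an instance with $d=2$, satisfying
Assumption~\ref{ass} with some $R>0$, on which Greedy runs deterministically,
$\cA_T$ holds, $\lambda_d(V_T)=\lreg$, and $\alpha_T>\hat\alpha_T^{(\kappa)}$.
\end{proposition}

On this instance the printed formula is the case $\kappa=\lreg^{-1/2}$. It
therefore has a counterexample for every $\lreg>1$.

\section{Regret under Course-Correction}\label{sec:regret}

We now check that Theorem~\ref{thm:main} supports the application for which it
was designed. Allow the learner, in any round, to discard the pivot and play an
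OFUL action, meaning a maximizer of $\ip{x}{\hth_t}+\beta_t\|x\|_{V_t^{-1}}$.
The algorithms TS-MR and Greedy-MR of \citet{luo2025} do so exactly when
$\hat\mu_t:=(1+\iota_t)(1+\hat\alpha_t)$ exceeds a threshold $\mu$. The
deduction below is theirs, and Appendix~\ref{app:regret} includes it for
completeness.

\begin{corollary}\label{cor:regret}
Suppose that Assumption~\ref{ass} holds, $\lreg\ge1$, and
$\mathbb P(\tth_t\notin\cE_t(\gamma_t))\le\delta/(2T)$ for each $t$. Put
$\nu_t=2$ in OFUL rounds and $\nu_t=\hat\mu_t$ in all other rounds. With
probability at least $1-\delta$,
\[
\mathcal R(T)\le
\beta_T\Bigl(2d\log(1+T/\lreg)\sum_{t=1}^T\nu_t^2\Bigr)^{1/2}.
\]
In particular, when run with the $\hat\alpha_t$ of Theorem~\ref{thm:main},
TS-MR and Greedy-MR have regret
$\tilde{\mathcal O}(\max\{\mu,2\}\,d\sqrt T)$.
\end{corollary}

\section{Conclusion}

The bound of Luo and Bayati on the uncertainty ratio follows from Pythagoras'
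theorem and the sign of a quadratic on the spectrum of the design matrix. No
auxiliary hypersurface or linear program is needed. The formula requires
$\sqrt{\lambda_d}$ in the definition of $m_t$, and with that correction the
regret guarantees built on it stand.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on two lemmas, both proved in Appendix~\ref{app:lemmas}. In
each, $V$ is any symmetric positive definite matrix and
$\lambda_i=\lambda_i(V)$.

\paragraph{Step 1. Bounding the $V$-norm from both sides.}
The first lemma contains all of the geometry.

\begin{lemma}\label{lem:proj}
Let $c\in\RR^d$ and $b\ge0$. If $x$ is a unit vector and the line $\RR x$ meets
$\{\theta:\|\theta-c\|_V\le b\}$, then
\[
\|c\|_V^2-b^2\le\frac{\|Vc\|^2}{\|x\|_V^2}
\qquad\text{and}\qquad
\|c\|_V^2-b^2\le\bigl(\|c\|+b/\sqrt{\lambda_d}\bigr)^2\|x\|_V^2 .
\]
\end{lemma}

\paragraph{Step 2. Passing to the $V^{-1}$-norm.}
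The second lemma compares the two norms of a unit vector.

\begin{lemma}\label{lem:chord}
For every unit vector $x$ and every $k\in[d]$,
\[
\ell_{\lambda_k,\lambda_{k+1}}\bigl(\|x\|_V^2\bigr)\le\|x\|_{V^{-1}}^2\le
\ell_{\lambda_1,\lambda_d}\bigl(\|x\|_V^2\bigr).
\]
\end{lemma}

To deduce the theorem, work on $\cA_t$, fix $s\le t$, and take $V=V_s$ and
$c=\hth_s$. We have $\theta^\star=\|\theta^\star\|x^\star$ and
$\tth_s=\|\tth_s\|x_s$, even if one of these parameters is zero. Hence
$\RR x^\star$ meets $\cE_s(\beta_s)$ and $\RR x_s$ meets $\cE_s(\gamma_s)$.
Lemma~\ref{lem:proj}, together with $\lambda_d\le\|x_s\|_V^2\le\lambda_1$,
gives
\[
\|x^\star\|_V^2\ge m_s,\qquad
\lambda_d\le\|x_s\|_V^2\le M_s\le\lambda_1 .
\]
In particular, the index $k$ exists. Since each $\ell_{u,v}$ is decreasing,
Lemma~\ref{lem:chord} yields
\[
\|x^\star\|_{V^{-1}}^2\le\ell_{\lambda_1,\lambda_d}(m_s),\qquad
\|x_s\|_{V^{-1}}^2\ge\ell_{\lambda_k,\lambda_{k+1}}(M_s)\ge1/\lambda_k>0 .
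\]
Also, every unit vector has $V^{-1}$-norm between $\lambda_1^{-1/2}$ and
$\lambda_d^{-1/2}$. So in both branches of the definitions we have
$\|x^\star\|_{V^{-1}}\le\Phi_s$ and $\|x_s\|_{V^{-1}}\ge\Psi_s>0$. Dividing
proves the theorem. \qed

\section{Proof of Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:proj}}

Let $z=(x^\top Vc/\|x\|_V^2)\,x$ be the $V$-orthogonal projection of $c$ onto
$\RR x$. It is the point of the line nearest to $c$ in the $V$-norm, so
$\|z-c\|_V\le b$, and hence $\|z-c\|\le b/\sqrt{\lambda_d}$. By Pythagoras'
theorem,
\[
\|c\|_V^2-b^2\le\|c\|_V^2-\|z-c\|_V^2=\|z\|_V^2 .
\]
The two claims follow by writing $\|z\|_V$ in two ways:
\[
\|z\|_V=\frac{|x^\top Vc|}{\|x\|_V}\le\frac{\|Vc\|}{\|x\|_V},
\qquad
\|z\|_V=\|z\|\,\|x\|_V\le\bigl(\|c\|+b/\sqrt{\lambda_d}\bigr)\|x\|_V .
\]
The first inequality is Cauchy--Schwarz and the second is the triangle
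inequality. \qed

\subsection{Proof of Lemma~\ref{lem:chord}}

For $u,v,y>0$ we have $1/y-\ell_{u,v}(y)=(y-u)(y-v)/(uvy)$. Let
$w_1,\dots,w_d$ be the coordinates of $x$ in an orthonormal eigenbasis of $V$.
Averaging the identity over $y=\lambda_i$ with the weights $w_i^2$, which sum
to one, gives
\begin{equation}\label{eq:chord}
\|x\|_{V^{-1}}^2-\ell_{u,v}\bigl(\|x\|_V^2\bigr)
=\sum_{i=1}^d w_i^2\,\frac{(\lambda_i-u)(\lambda_i-v)}{uv\lambda_i}.
\end{equation}
For $(u,v)=(\lambda_1,\lambda_d)$ every term is nonpositive. For
$(u,v)=(\lambda_k,\lambda_{k+1})$ every term is nonnegative, because no
eigenvalue lies strictly between $u$ and $v$. \qed

\section{Other Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Write $\lambda=\lreg$ and choose $a\in(0,1-\kappa)$. Take
$\theta^\star=x^\star=(a,\sqrt{1-a^2})$, $S=1$ and $\varepsilon_t=0$, so that
Assumption~\ref{ass} holds for every $R\ge0$. Greedy faces a tie in the first
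round. Let it play $e_1$; any other fixed choice is handled by rotating the
instance. By induction it plays $e_1$ in every round, since after $n\ge1$ such
rounds
\[
V_{n+1}=\operatorname{diag}(L,\lambda),\qquad
\hth_{n+1}=\frac{na}{L}\,e_1,\qquad\text{where }L=\lambda+n .
\]
The event $\cA_T$ holds for every $T$. Indeed, $\tth_t=\hth_t$, and
$\hth_t-\theta^\star=-\lambda V_t^{-1}\theta^\star$ has $V_t$-norm
$\lambda\|\theta^\star\|_{V_t^{-1}}\le\sqrt\lambda\le\beta_t$.

Let $T=n+1$ and $q=\|x^\star\|_{V_T}^2=La^2+\lambda(1-a^2)$. Since
$\gamma_T=0$, we have $M_T=L$ and $\Psi_T^2=1/L=\|x_T\|_{V_T^{-1}}^2$. The
right side of \eqref{eq:chord} vanishes for $(u,v)=(L,\lambda)$, so
\[
\alpha_T^2=L\,\ell_{L,\lambda}(q)=\frac{L+\lambda-q}{\lambda}.
\]
We always have $m_T^{(\kappa)}\le L$. If $m_T^{(\kappa)}>q$, then
$\|\hth_T\|_{V_T}>\beta_T$, so the first branch of $\Phi_T$ applies and
\[
\bigl(\hat\alpha_T^{(\kappa)}\bigr)^2
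=\frac{L+\lambda-m_T^{(\kappa)}}{\lambda}<\alpha_T^2 .
\]
It remains to arrange that $m_T^{(\kappa)}>q$. For $R=0$ we have
$\beta_T=\sqrt\lambda$, and as $n\to\infty$,
\[
\frac{m_T^{(\kappa)}}{L}=\frac{(na/L)^2-\lambda/L}{(na/L+\kappa)^2}
\longrightarrow\frac{a^2}{(a+\kappa)^2}>a^2,
\qquad \frac qL\longrightarrow a^2 .
\]
Fix $n$ with $m_T^{(\kappa)}>q$. The run does not depend on $R$, and
$m_T^{(\kappa)}$ is continuous in $R$, so the inequality persists for all
sufficiently small $R>0$. \qed

\medskip
For a numerical case, take $\lambda=100$, $\theta^\star=(3/5,4/5)$, $n=900$ and
$R=0$. Then $V_T=\operatorname{diag}(1000,100)$, $\hth_T=0.54\,e_1$,
$\beta_T=10$ and $q=424$, so $\alpha_T=2.6$. The printed formula gives
$m_T=191.6/0.64^2$ and the invalid bound $\hat\alpha_T\approx2.51$.
Theorem~\ref{thm:main} gives $m_T=191.6/1.54^2$ and $\hat\alpha_T\approx3.19$.

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

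By Proposition~\ref{prop:standard} and a union bound, $\cA_T$ has probability
at least $1-\delta$. Work on this event. The proof of Theorem~\ref{thm:main}
treats each round separately, so $\alpha_t\le\hat\alpha_t$ in every round that
uses the pivot. In such a round $\ip{x^\star-x_t}{\tth_t}\le0$, and therefore
\[
\ip{x^\star-x_t}{\theta^\star}
\le\ip{x^\star-x_t}{\theta^\star-\tth_t}
\le(\beta_t+\gamma_t)\bigl(\|x^\star\|_{V_t^{-1}}+\|x_t\|_{V_t^{-1}}\bigr)
\le\hat\mu_t\beta_t\|x_t\|_{V_t^{-1}} .
\]
In an OFUL round,
\[
\ip{x^\star}{\theta^\star}
\le\ip{x_t}{\hth_t}+\beta_t\|x_t\|_{V_t^{-1}}
\le\ip{x_t}{\theta^\star}+2\beta_t\|x_t\|_{V_t^{-1}} .
\]
Thus $\mathcal R(T)\le\beta_T\sum_t\nu_t\|x_t\|_{V_t^{-1}}$, and the stated
bound follows from Cauchy--Schwarz and Proposition~\ref{prop:standard}. For
TS-MR and Greedy-MR, use $\nu_t\le\max\{\mu,2\}$ and
$\beta_T=\tilde{\mathcal O}(\sqrt d)$. \qed

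\end{document}
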